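\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\U}{\mathrm{U}_1}
\newcommand{\FU}{\mathrm{FU}_1}
\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\FOC}{\mathrm{FOC}^2}
\newcommand{\DL}{\mathcal{DL}_{\mathrm{FU}_1}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Src}{\mathit{Src}}
\newcommand{\Node}{\mathit{Node}}
\newcommand{\Leaf}{\mathit{Leaf}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Mid}{\mathit{Mid}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Bad}{\mathit{Bad}}

\begin{document}

\title{On the succinctness of the uniform one-dimensional fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform one-dimensional fragment $\U$ differs from its fully uniform variant $\FU$ only in that equality may be used freely. We show that this difference is worth exactly four exponentials. There are $\U$-sentences of size $O(n)$, with one ternary relation symbol, that have equivalents in $\FU$, but only of size fourfold exponential in $n$. Conversely, every $\U$-sentence with an equivalent in $\FU$ has one of at most fourfold exponential size. The same lower bound holds, over binary vocabularies, for translations from two-variable logic with counting into $\U$ or into two-variable logic $\FO$. As a by-product, the worst-case size of Craig interpolants of $\FO$-sentences over binary vocabularies, when they exist, is fourfold exponential.
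\end{abstract}

\section{Introduction}

Two-variable logic $\FO$ and its extension $\FOC$ by counting quantifiers both have a $\mathrm{NEXPTIME}$-complete satisfiability problem \cite{GKV,PH}. So does the \emph{uniform one-dimensional fragment} $\U$ \cite{HK,KK}, which carries $\FO$ over to relations of arbitrary arity. In $\U$, a block of quantifiers may leave only one variable free, and the relational atoms of higher arity in a block must all have the same variables. Equalities are exempt from the latter requirement.

The article \cite{survey} introduced the \emph{fully uniform} fragment $\FU$, where this exemption is withdrawn. It showed that $\FU$ has the expressivity of a polyadic description logic $\DL$, and that of $\FO$ when all relations are at most binary. It also surveyed the position of $\U$ among its neighbours. We have $\FU<\U$, and over binary vocabularies
\[\FO\ \equiv\ \FU\ <\ \U\ <\ \FOC,\]
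the last inclusion being from \cite{KK}. The strict inclusions are witnessed by very simple counting statements. This suggests that when a sentence of a stronger logic happens to be expressible in a weaker one, its counting is inessential and can be removed at a moderate cost.

In the current article we show that the cost is four exponentials. We construct $\U$-sentences of size $O(n)$, with one ternary symbol, that are expressible in $\FU$, but only by sentences of size at least
\[2^{2^{2^{2^{n-1}}}}\]
and of triply exponential quantifier depth. Over binary vocabularies we obtain $\FOC$-sentences of size $O(n)$ that are expressible in $\FO$, while all their equivalents in $\FO$, and even in $\U$, obey the same lower bounds. The only counting quantifier in these sentences is $\exists^{\geq 2}$. Both lower bounds hold already for equivalence over finite models.

We then prove that for $\U$ and $\FU$ the number of exponentials is optimal. If a $\U$-sentence is equivalent over all models to an $\FU$-sentence, then it is equivalent to one of fourfold exponential size and triply exponential depth. This holds for relations of all arities. For translations from $\FOC$ we prove only the lower bound.

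We know of no earlier superexponential lower bound for any of these pairs of logics. Exponential gaps are known between $\FO$ and its modal counterpart \cite{LSW}, between four and three variables over linear orders \cite{GS}, and between three-variable logic, the calculus of relations and $\FO$ \cite{UN}. The elimination of counting from fragments of $\FOC$ was studied as a decision problem in \cite{KTWZ}. In several modal cases, that article constructs counting-free equivalents with at most exponentially many subformulae.

The work closest to ours in technique concerns Craig interpolation. Interpolants need not exist in $\FO$, and Jung and Wolter \cite{JW} proved that their existence is decidable, without bounding their size. For hybrid modal logics with the universal modality, Jung, Ko{\l}odziejski and Wolter \cite{JKW} recently obtained tight triply exponential bounds. Our results show that for $\FO$-sentences over binary vocabularies the tight bound is fourfold exponential.

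We borrow several ideas from these articles. Unary predicates are hidden behind counting formulae in \cite{KTWZ}. Mosaics, i.e., sets of types of indistinguishable elements, come from \cite{AJMOW,JW}, as does the idea of letting exponentially many such elements check a counter together. Our lower bound has two further ingredients. One is a tournament that forces a formula to visit the leaves of a tree of doubly exponential height one after another, doubling in size at each visit. The other is a way of making the hidden predicates visible once the tour is over, which turns a separation problem into a definability problem.

\section{Preliminaries}

Vocabularies are relational, and a vocabulary is \emph{binary} if its symbols have arity at most two. The \emph{size} $|\varphi|$ is the number of symbol occurrences in $\varphi$. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. In upper bounds, \emph{$k$-fold exponential} means at most $\exp_k(n^{O(1)})$.

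For a set $X$ of variables, an \emph{$X$-atom} is a relational atom whose set of variables is exactly $X$. It is \emph{unary} if $|X|=1$. A \emph{block} is a formula $\exists\bar y\,\chi$ with at most one free variable, where the \emph{matrix} $\chi$ is a Boolean combination of
\begin{enumerate}
\item $X$-atoms, for one set $X$ that is empty or has at least two variables,
\item equalities, and
\item unary atoms, $\top$, $\bot$ and previously constructed blocks.
\end{enumerate}
The variables in $X$ are the \emph{live} variables of the block. The occurrences of formulae of the third kind are its \emph{inputs}. The formulae of $\U$ are the Boolean combinations of formulae of the second and third kind. In $\FU$, an equality between distinct variables $y,z$ may occur in a matrix only if $X=\{y,z\}$. Every $\FO$-sentence is an $\FU$-sentence. The \emph{depth} of a formula is the nesting depth of its blocks. We regard a block without free variables as having a dummy one, so every input defines a set of elements.

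An equivalence relation $\sim$ on a structure is a \emph{$\sigma$-bisimulation}, for a binary vocabulary $\sigma$, if it preserves the unary predicates of $\sigma$ and the following holds for every binary relation of $\sigma$ and for its inverse: if $\rho(a,b)$ and $a\sim a'$, then $\rho(a',b')$ for some $b'\sim b$. It is standard that in an $\omega$-saturated structure, agreement on all $\FO$-formulae $\theta(x)$ over $\sigma$ is a $\sigma$-bisimulation.

\section{Succinctness of $\U$ and $\FOC$}\label{sec:sentences}

This section and the next one prove the following theorem.

\begin{theorem}\label{thm:lower}
For each $n\geq 2$ there are sentences $\varphi_n^c$ and $\varphi_n^u$ of size $O(n)$ with the following properties.
\begin{enumerate}
\item $\varphi_n^c$ is an $\FOC$-sentence over a binary vocabulary whose only counting quantifier is $\exists^{\geq2}$. It is equivalent to an $\FO$-sentence. Every $\U$-sentence with the same finite models has at least $\exp_4(n-1)$ occurrences of blocks and depth at least $\exp_3(n-1)$.
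\item $\varphi_n^u$ is a $\U$-sentence with one ternary symbol, the other symbols being at most binary. It is equivalent to an $\FU$-sentence. Every $\FU$-sentence with the same finite models has at least $\exp_4(n-1)$ occurrences of blocks and depth at least $\exp_3(n-1)$.
\end{enumerate}
\end{theorem}

We first write an $\FO$-sentence $\psi_n$ with visible and hidden symbols. The \emph{visible} vocabulary $\sigma_n$ has the binary symbols $E_0,E_1,E_2,R$ and the unary symbols $\Src$, $S_0,\dots,S_3$, $B_1,\dots,B_n$. The \emph{hidden} symbols are the unary symbols
\[\Node,\ \Leaf,\ \In,\ \Mid,\ \Out,\ \Bad,\ \Cl,\ Q_1,\dots,Q_n.\]
The \emph{letter} of an element is the number coded in binary by $B_1,\dots,B_n$. An element \emph{claims} $c$ if it is in $\Cl$ and $Q_1,\dots,Q_n$ code $c$ at it. The sentence $\psi_n$ states the following.

\begin{enumerate}
\item[(A1)] Some element is in $\Node\cap\Src$, and $\Src\subseteq\In$.
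\item[(A2)] An element of $\Node$ with letter less than $2^n-1$ has an $E_0$-successor and an $E_1$-successor in $\Node$. An element of $\Node$ with letter $2^n-1$ has an $E_2$-successor in $\Leaf\cap S_k$ for each $k\leq 3$.
\item[(A3)] If $x\in\Leaf\cap S_k$ and $y\in\Leaf\cap S_l$ with $k\neq l$, then $R(x,y)\vee R(y,x)$.
\item[(A4)] For all $x$ and $y$,
\begin{align*}
E_0(x,y)&\rightarrow(\In(x)\rightarrow\In(y))\wedge(\Out(y)\rightarrow\Mid(x)),\\
E_1(x,y)&\rightarrow(\Mid(x)\rightarrow\In(y))\wedge(\Out(y)\rightarrow\Out(x)),\\
E_2(x,y)&\rightarrow(\In(x)\rightarrow\In(y))\wedge(\Out(y)\rightarrow\Out(x)).
\end{align*}
\item[(A5)] An element with $R$-predecessors in $\In\cap S_k$ and in $\In\cap S_l$, where $k\neq l$, is in $\Out$.
\item[(A6)] If $x$ claims $c$ and $E_0(x,y)\vee E_1(x,y)$, then either the letter of $y$ is greater than $c$, or it is less than $c$ and $y$ claims $c$.
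\item[(A7)] $\Bad$ consists of the elements of $\Src\cap\Out$ and the elements that do not claim their own letter.
\end{enumerate}
Two $n$-bit numbers can be compared by a formula of size $O(n)$, so $|\psi_n|=O(n)$.

\begin{proposition}\label{prop:bad}
If $\sim$ is a $\sigma_n$-bisimulation on a model of $\psi_n$, then some $\sim$-class is contained in $\Bad$.
\end{proposition}

\begin{proof}
Suppose not. Then every element is equivalent to one that claims its own letter. It follows that no $(E_0\cup E_1)$-path of positive length begins and ends with a letter $c$ and has only smaller letters in between. Indeed, a path with the same letters would begin at an element claiming $c$, contrary to (A6). Hence there is no infinite $(E_0\cup E_1)$-path, as we see by considering the largest letter that would occur on it infinitely often.

Say that a predicate is \emph{certain} at $a$ if it holds at all $a'\sim a$. We show by well-founded induction that if $a\in\Node$ and $\In$ is certain at $a$, then so is $\Out$.

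Assume first that the letter of $a$ is less than $2^n-1$, and let $b_0,b_1$ be the successors given by (A2). Every element equivalent to $b_0$ has an $E_0$-predecessor equivalent to $a$, so $\In$ is certain at $b_0$. By induction, so is $\Out$. Every element equivalent to $a$ has an $E_0$-successor equivalent to $b_0$, so $\Mid$ is certain at $a$. In the same way $\In$ and $\Out$ are certain at $b_1$, and then $\Out$ is certain at $a$.

Assume then that the letter is $2^n-1$, and let $b_0,\dots,b_3$ be given by (A2). As above, $\In$ is certain at each of them. There are six pairs of indices and only four indices, so by (A3) we have $R(b_k,b_j)$ and $R(b_l,b_j)$ for some $j$ and some $k\neq l$. Every element equivalent to $b_j$ has $R$-predecessors equivalent to $b_k$ and to $b_l$. By (A5), $\Out$ is certain at $b_j$, and hence at $a$.

Since $\Src$ is visible, $\In$ is certain at the element given by (A1). The class of that element is thus contained in $\Src\cap\Out\subseteq\Bad$, a contradiction.
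\end{proof}

We next replace the hidden symbols, which we list as $P_1,\dots,P_m$, by counting statements. Take new unary symbols $H,C_1,\dots,C_m$ and binary symbols $N,F$. The elements of $H$ are called \emph{hubs}. Consider the conjunction of the relativization of $\psi_n$ to $\neg H$ and of the following statements, for each $i\leq m$.
\begin{enumerate}
\item[(H1)] The restriction of $N$ to $C_i$ is a directed cycle of length three.
\item[(H2)] Every non-hub has an $F$-successor in $C_i$, and some element of $C_i$ has no $F$-predecessor in $\Bad$.
\end{enumerate}
To express (H1), we say in $\FO$ that $N$ is a nonempty tournament without sinks on $C_i$. In $\FOC$ we add that no element of $C_i$ has two $N$-successors in $C_i$. In $\U$ we add that $C_i$ has at most three elements.

The sentence $\varphi_n^c$ is obtained from the $\FOC$-version by the substitution
\[P_i(x)\ :=\ \exists^{\geq2}y\,(F(x,y)\wedge C_i(y)).\]
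The sentence $\varphi_n^u$ is obtained from the $\U$-version by substituting $T(x,y,y)$ for $F(x,y)$, where $T$ is ternary, and
\[P_i(x)\ :=\ \exists y\exists z\,(T(x,y,z)\wedge C_i(y)\wedge C_i(z)\wedge y\neq z).\]
Both sentences have size $O(n)$.

\begin{proposition}\label{prop:definable}
$\varphi_n^c$ is equivalent to an $\FO$-sentence, and $\varphi_n^u$ is equivalent to an $\FU$-sentence.
\end{proposition}

\begin{proof}
Let $\A$ be an $\omega$-saturated model of $\varphi_n^c$. Agreement on $\FO$-formulae over $\sigma_n\cup\{H\}$ is a $\sigma_n$-bisimulation on the non-hubs. By Proposition \ref{prop:bad} and saturation, some $\FO$-formula $\theta(x)$ defines a nonempty set of non-hubs contained in $\Bad$. By (H2), the formula $\exists x(F(x,y)\wedge\theta(x))$ defines a nonempty proper subset of each $C_i$. This subset or its complement in $C_i$ is a singleton. Moving along $N$, we obtain an $\FO$-definition of every element of every $C_i$.

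Let $\varphi_{\A}$ state that these definitions partition each $C_i$ into three singletons and that $\varphi_n^c$ holds, with counting expressed by means of the definitions. This is possible because every counting quantifier ranges over some $C_i$. Then $\varphi_{\A}$ is an $\FO$-sentence that holds in $\A$ and implies $\varphi_n^c$. Every model of $\varphi_n^c$ has an $\omega$-saturated elementary extension and thus satisfies some $\varphi_{\A}$. By compactness, $\varphi_n^c$ is equivalent to a finite disjunction of these sentences.

The argument for $\varphi_n^u$ is the same. The inequality $y\neq z$ is replaced by a Boolean combination of the definitions, and the bounds $|C_i|\leq3$ become redundant. The result is in $\FU$.
\end{proof}

\section{Inexpressibility by small formulae}\label{sec:lower}

We now construct a model and a non-model of our sentences that small formulae cannot tell apart. We begin with a model $\M$ of $\psi_n$. It has one layer for each stage of the tour made in the proof of Proposition \ref{prop:bad}.

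Let $d=2^{2^n-1}$ and $L=2^{d-1}$. Since $n\geq 2$, we have $L-1\geq\exp_3(n-1)$. Consider the binary words of length less than $d$. The letter of a word $w$ is the exponent of the largest power of two dividing $|w|+1$. The words with letter $2^n-1$ are those of length $d-1$, which we list lexicographically as $w_1,\dots,w_L$. Let $\mathit{first}(w)$ and $\mathit{last}(w)$ be the least and the greatest $j$ such that $w$ is a prefix of $w_j$.

A number $c<2^n$ is \emph{safe} for $w$ if, among the letters at the lengths $|w|+1,\dots,d-1$, the first one that is at least $c$ is greater than $c$ or does not exist. The letter of $w$ is safe for $w$, since odd and even multiples of $2^c$ alternate. If $c$ is safe for $w$, then either the letter of a child $wi$ is greater than $c$, or it is less than $c$ and $c$ is safe for $wi$.

For each \emph{layer} $\lambda\in\{0,\dots,L+1\}$, the model $\M$ has the following elements.
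\begin{itemize}
\item \emph{Nodes} $(\lambda,w,c)$, where $c$ is safe for $w$ or $c=\mathit{none}$. Such a node has the letter of $w$, and it claims $c$ unless $c=\mathit{none}$, in which case it is not in $\Cl$. It is in $\Src$ iff $w$ is empty and $\lambda\geq1$.
\item \emph{Leaves} $(\lambda,j,k,g)$ with \emph{position} $j\in\{1,\dots,L\}$, \emph{sort} $k\in\{0,\dots,3\}$ and \emph{colour} $g\in\{0,\dots,3,\star\}$. The colour $\star$ is present only if $j<\lambda$. Leaves have letter $0$ and claim $0$, and $S_k$ consists of the leaves of sort $k$.
\end{itemize}
For $i\leq1$, there is an $E_i$-edge from $(\lambda,w,c)$ to $(\lambda,wi,c')$ whenever (A6) permits it. Thus every node $(\lambda,w,c)$ with $|w|<d-1$ has an $E_i$-successor, and every node $(\lambda,wi,c')$ has the $E_i$-predecessor $(\lambda,w,\mathit{none})$. There is an $E_2$-edge from each $(\lambda,w_j,c)$ to each $(\lambda,j,k,g)$. There is an $R$-edge from $(\lambda,j,k,g)$ to $(\lambda',j',k',g')$ iff $\lambda\leq\lambda'$ and
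\[j>j'\qquad\text{or}\qquad\bigl(j=j',\ \ k<k',\ \text{ and }\ (\lambda<j\text{ or }g'\in\{k,\star\})\bigr).\]
Note that $R$ is asymmetric and ignores the colour of the source.

The set $\Node$ consists of the nodes $(L+1,w,\mathit{none})$, and $\Leaf$ of the leaves $(L+1,j,k,\star)$. A node $(\lambda,w,c)$ is in $\In$ iff $\mathit{first}(w)\leq\lambda$, in $\Out$ iff $\mathit{last}(w)<\lambda$, and in $\Mid$ iff $|w|<d-1$ and $\mathit{first}(w1)\leq\lambda$. A leaf $(\lambda,j,k,g)$ is in $\In$ iff $j\leq\lambda$, and in $\Out$ iff $j<\lambda$. The set $\Bad$ is given by (A7).

All axioms but (A5) are immediate. For (A5), let $(\lambda',j',k',g')$ be outside $\Out$, so that $g'\neq\star$, and let $(\lambda,j,k,g)\in\In$ be an $R$-predecessor of it. Then $j\leq\lambda\leq\lambda'\leq j'\leq j$, so these numbers are equal and $k=g'$. Hence all such predecessors have the same sort, and $\M\models\psi_n$.

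For $1\leq s\leq L$ we define an equivalence $\approx_s$, which merges the layers from $s$ upwards and forgets the colours beyond position $s$. Elements $a,a'$ in layers $\lambda,\lambda'$ are $\approx_s$-equivalent iff $\min(\lambda,s)=\min(\lambda',s)$ and
\begin{itemize}
\item they are nodes with the same word, or
\item they are leaves with the same position $j$ and the same sort, and with the same colour if $j\leq s$.
\end{itemize}
Every $\approx_s$-class has an element outside $\Bad$. Indeed, no leaf is in $\Bad$, and neither is a node that lies in a layer $\lambda\leq L$ and claims its own letter. The next proposition says that $\approx_s$ is almost a bisimulation.

\begin{proposition}\label{prop:edges}
Let $\rho$ be one of $E_0,E_1,E_2,R$ or their inverses, and let $\rho(a,b)$ and $a\approx_s a'$. Then
\begin{enumerate}
\item[(i)] $\rho(a',b')$ for some $b'\approx_s b$, or
\item[(ii)] $b$ has the form $(\mu,s,k,\star)$, and $\rho(a',(s,s,k,g))$ for all $g\in\{0,\dots,3\}$.
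\end{enumerate}
\end{proposition}

\begin{proof}
The layers $\lambda,\lambda'$ of $a,a'$ are equal or both at least $s$. If $b$ is a node, then $a'$ has a $\rho$-successor in layer $\lambda'$ with the word of $b$, and (i) holds. So let $b=(\mu,j,k,g)$.

Let $\rho=E_2$. We take $b'=(\lambda',j,k,g)$ if this leaf exists. Otherwise $g=\star$ and $s\leq\lambda'\leq j$. If $j>s$, we take $b'=(\lambda',j,k,0)$, and if $j=s$, then (ii) holds.

Let $\rho=R$. If $\lambda=\lambda'$, we take $b'=b$. Otherwise $\mu\geq\lambda\geq s$. If $j>s$, we take $b'=(L+1,j,k,\star)$. If $j\leq s$, we take $b'=(L+1,j,k,g)$. In the latter case, if $a$ also has position $j$, then $\lambda\geq j$, so $g$ is $\star$ or the sort of $a$, as required.

Let $\rho=R^{-1}$ and $\mu'=\min(\mu,s)$, so that $\mu'\leq\lambda'$. Every leaf $(\mu',j,k,g')$ has an $R$-edge to $a'$. This is clear if the position of $a$ is less than $j$. If the position is $j$ and $j>s$, it holds because $\mu'<j$. If the position is $j$ and $j\leq s$, it holds because $a$ and $a'$ have the same colour and $\mu'\leq\mu$. We take $b'=(\mu',j,k,g)$ if this leaf exists. Otherwise $g=\star$ and $\mu'=s\leq j$. If $j>s$, we take $b'=(s,j,k,0)$, and if $j=s$, then (ii) holds.
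\end{proof}

We now define finite structures $\A$ and $\B$ with the common domain
\[(M\cup\{1,\dots,m\})\times\mathbb{Z}_3.\]
In both, the non-hubs $M\times\mathbb{Z}_3$ form three disjoint copies of the $\sigma_n$-reduct of $\M$. We let $C_i=\{i\}\times\mathbb{Z}_3$, and $N$ leads from $(i,v)$ to $(i,v+1)$. The structures differ in $F$, which leads from non-hubs to hubs. In both, we put
\[T(x,y,z)\iff F(x,y)\wedge F(x,z).\]

In $\B$, the only $F$-successor of $(a,u)$ in $C_i$ is $(i,u)$. All hidden predicates are then empty, so $\B$ satisfies neither $\varphi_n^c$ nor $\varphi_n^u$.

For $\A$, interpret the hidden symbols in each copy as in $\M$, except that $\Node$ and $\Leaf$ are empty outside copy $0$. This gives a model of $\psi_n$. For a non-hub $(a,u)$, put $u'=1$ if $a\in\Bad$ and $u'=u$ otherwise. Its $F$-successors in $C_i$ are $(i,u')$ and, if $(a,u)\in P_i$, also $(i,u'+1)$. The substitutions of Section \ref{sec:sentences} then define the intended predicates, and $(i,0)$ has no $F$-predecessor in $\Bad$. So $\A$ satisfies both $\varphi_n^c$ and $\varphi_n^u$.

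The following holds in both structures.
\begin{enumerate}
\item[($*$)] Every non-hub has an $F$-successor and a non-successor in each $C_i$. If $e\in M\setminus\Bad$, then $(e,v)$ is an $F$-predecessor of $(i,v)$ and $(e,v+1)$ is not.
\end{enumerate}
There are no loops, and two distinct elements are joined by at most one edge. We call this edge with its direction, or its absence, their \emph{link}. The link determines all atoms in two variables, including those with $T$.

We extend $\approx_s$ to the new domain by ignoring the $\mathbb{Z}_3$-coordinate, so each $C_i$ is a class. We identify $M$ with copy $0$. A set is \emph{$s$-tame} if it is a union of $\approx_s$-classes and for every sort $k$ there is a colour $g\neq\star$ such that the set contains both or neither of
\[(L+1,s,k,\star)\quad\text{and}\quad(L+1,s,k,g).\]
A formula is $s$-tame if it defines the same $s$-tame set in $\A$ and $\B$. Unary atoms, $\top$ and $\bot$ are $1$-tame, and $(s-1)$-tame formulae are $s$-tame.

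Call a block over the vocabulary of $\A$ \emph{admissible} if it has at most two live variables, or its matrix has no equalities between distinct variables outside the inputs. The following is the key step: one cannot advance from $s$ to $s+1$ without using two inputs that have already reached $s$.

\begin{proposition}\label{prop:step}
Let $2\leq s\leq L$, and let $\beta(x)$ be an admissible block. If all inputs of $\beta$ are $s$-tame and all but at most one are $(s-1)$-tame, then $\beta$ is $s$-tame.
\end{proposition}

\begin{proof}
Let $\theta$ be the exceptional input, or $\top$ if there is none. Let $\kappa(a)$ list the truth values of the inputs at $a$. It is the same in both structures and constant on $\approx_s$-classes.

\emph{Claim.} Let $\mathfrak{C},\mathfrak{C}'\in\{\A,\B\}$, and let an assignment $f$ with $f(x)=a$ satisfy the matrix of $\beta$ in $\mathfrak{C}$. Let $\kappa(a')=\kappa(a)$, where $a,a'$ are both non-hubs or lie in the same $C_i$. If there are two live variables, with values $a$ and $c$ joined by a $\sigma_n$-edge, assume also that $a'$ has the same link to some $c'$ with $\kappa(c')=\kappa(c)$. Then $\mathfrak{C}'\models\beta(a')$.

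Suppose first that there are at most two live variables. If they do not take two distinct values, then the live atoms are false, and we compose $f$ with the transposition of $a$ and $a'$. So let the values be $b\neq c$. It suffices to find $b',c'$ with the same link in $\mathfrak{C}'$ such that $(a,b,c)\mapsto(a',b',c')$ is a well-defined $\kappa$-preserving injection. Such a map extends to a $\kappa$-preserving permutation, which we compose with $f$.

Let $a\in\{b,c\}$, say $a=b$. If the link is a $\sigma_n$-edge, we use the assumption. If $a,c$ are non-adjacent non-hubs, we take the copy of $c$ in a copy of $M$ not containing $a'$. If both are hubs, we rotate the $\mathbb{Z}_3$-coordinate. If exactly one is a hub, we use ($*$), recalling that every $\approx_s$-class of non-hubs has an element outside $\Bad$.

Let $a\notin\{b,c\}$. If $b,c$ are both hubs or both non-hubs, consider the three rotations of $(b,c)$. Otherwise consider the three pairs given by ($*$) for $v\in\mathbb{Z}_3$. These pairs have the right link and $\kappa$-values, and $a'$ occurs in at most two of them.

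Suppose then that there are three live variables. As there are no equalities, we may reassign the variables independently, provided that $\kappa$ and the $T$-atoms are preserved. Unless one live variable denotes a non-hub and the other two denote hubs, all $T$-atoms are false, and it suffices to reassign $x$. In the remaining case the $T$-atoms depend only on which of the two hubs are $F$-successors of the non-hub. We assign $x$ first, then the non-hub variable, and then the hub variables, skipping those already assigned. By ($*$) we can preserve both $F$-atoms. This proves the claim.

Now let $a\approx_s a'$. Then the last assumption of the claim holds by Proposition \ref{prop:edges}. In case (ii) of that proposition we choose a colour $g$ that $\theta$ does not distinguish from $\star$; the other inputs cannot distinguish $(\mu,s,k,\star)$ from $(s,s,k,g)$, as these are $\approx_{s-1}$-equivalent. Hence $\beta$ defines the same union of $\approx_s$-classes in both structures.

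It remains to fix a sort $k$ and compare the leaves $a_g=(L+1,s,k,g)$. Choose $h\neq\star$ such that $\theta$ agrees on $a_h$ and $a_\star$. Then $\kappa(a_h)=\kappa(a_\star)$. Every $\sigma_n$-edge at $a_h$ is also present at $a_\star$, so $\beta(a_h)$ implies $\beta(a_\star)$ by the claim. Thus we are done if $\beta(a_\star)$ fails.

Suppose that $\beta(a_\star)$ holds, by an assignment $f$. The claim yields $\beta(a_h)$ unless the two live values are $a_\star$ and an $R$-predecessor $c=(\lambda,s,l,g)$ of it with $\lambda\geq s$. Consider this case, and let $b$ be the value under $f$ of the free variable of $\theta$ (with $b=a_\star$ if there is none). We define a partial map as follows.
\begin{itemize}
\item If $b=c$, we send $a_\star$ to $a_l$ and fix $c$.
\item If $b\neq c$, we send $a_\star$ to $a_h$ and $c$ to $(s-1,s,l,0)$. If also $b\neq a_\star$, we send $b$ to its copy with $\mathbb{Z}_3$-coordinate $1$.
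\end{itemize}
The map is injective, and it preserves the $R$-edge, the $\approx_{s-1}$-classes and the truth value of $\theta$ at $b$. Extend it to a permutation that preserves the $\approx_{s-1}$-classes, and compose it with $f$. This gives $\beta(a_l)$ or $\beta(a_h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Proposition \ref{prop:definable}, only the lower bounds remain. Let $\delta$ be a $\U$-sentence with the same finite models as $\varphi_n^c$, or an $\FU$-sentence with the same finite models as $\varphi_n^u$. We may replace by $\bot$ all atoms whose symbol is not in the respective sentence. All blocks of $\delta$ are then admissible.

For $1\leq s\leq L$, any input or block in $\delta$ with fewer than $2^{s-1}$ occurrences of blocks is $s$-tame. This is clear for $s=1$. For $s\geq2$, at most one input of such a block has $2^{s-2}$ or more occurrences of blocks, so the statement follows from Proposition \ref{prop:step} by induction on the formula. Similarly, a block of depth less than $s$ is $s$-tame.

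Since $\delta$ distinguishes $\A$ from $\B$, one of its outermost blocks is not $L$-tame. Hence $\delta$ has at least $2^{L-1}\geq\exp_4(n-1)$ occurrences of blocks and depth at least $L\geq\exp_3(n-1)$.
\end{proof}

\section{Translating $\U$ into $\FU$}\label{sec:upper}

In this section we show that four exponentials suffice. We prove a slightly more general statement. A \emph{$\sigma$-separator} for sentences $\varphi_1,\varphi_2$ is an $\FU$-sentence over $\sigma$ that is true in all models of $\varphi_1$ and false in all models of $\varphi_2$.

\begin{theorem}\label{thm:upper}
Let $\varphi_1,\varphi_2$ be $\U$-sentences of total size $n$, and let $\sigma$ be a vocabulary. If they have a $\sigma$-separator, then they have one of size $\exp_4(n^{O(1)})$ and depth $\exp_3(n^{O(1)})$. If $\sigma$ is binary, it can be taken in $\FO$. In particular, these bounds hold for the translation into $\FU$ of any $\U$-sentence that has an equivalent in $\FU$.
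\end{theorem}

For the last statement, take $\varphi_2=\neg\varphi_1$. Let $\tau$ be the vocabulary of $\varphi_1\wedge\varphi_2$. We may assume that $\sigma\subseteq\tau$, that both sentences are satisfiable and that all structures are countable. Tuples will have length between $1$ and $n$, where $n\geq2$.

The \emph{table} of a tuple $(a_1,\dots,a_k)$ is the set of $\{x_1,\dots,x_k\}$-atoms over $\tau$ that it satisfies. Its \emph{$\sigma$-table} consists of those atoms that are over $\sigma$, together with $x_1=x_2$ if $k=2$ and $a_1=a_2$. There are doubly exponentially many tables. A structure is specified by choosing, independently, a table for one enumeration of each nonempty set of at most $n$ elements. The table of a tuple with repetitions is determined by its equalities and the table of its distinct elements.

We first isolate what is needed to satisfy a $\U$-sentence, using a variant of the kings and courts of \cite{GKV,KK}. In a \emph{typed} structure each element carries a label, its \emph{type}. The \emph{pattern} of an injective tuple consists of its table and its sequence of types. A \emph{need} of a type $\alpha$ is a set of patterns beginning with $\alpha$. A tuple with one of these patterns is a \emph{witness} for the need, and a witness of its first element.

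\begin{proposition}\label{prop:types}
Each model $\A$ of $\varphi_i$ can be typed from a fixed set of $2^{O(n)}$ types, with some types declared \emph{names} and each type given at most $n$ needs, so that $\A$ has the following properties and every typed structure with these properties satisfies $\varphi_i$.
\begin{enumerate}
\item[(T1)] Each name is realized exactly once.
\item[(T2)] Each realized pattern is realized in $\A$.
\item[(T3)] Each element has a witness for each need of its type.
\end{enumerate}
\end{proposition}

\begin{proof}
The \emph{kind} of an element is the set of blocks and unary atoms of $\varphi_i$ true at it. A \emph{support} for a block $\beta$ at $a$ is the set of values of the live variables under an assignment that verifies $\beta(a)$. It is \emph{free} if it omits $a$.

Give names to $n$ elements of each kind, or to all if there are fewer. For each kind and block $\beta$, choose a free support $G$ for $\beta$ at some element of the kind, if there is one, and name its elements. By transposing two elements, we see that $G$ is a support at every element of the kind outside $G$. At each element of $G$, choose and name a free support for $\beta$ too, if there is one. Now every element with a free support for $\beta$ has a named one.

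The type of an element is its name if it has one, and its kind otherwise. If the elements of a type satisfy $\beta$ but have no free support, we give the type a need. It consists of the patterns of their supports, each enumerated starting with the element in question.

Let $\A'$ satisfy (T1)--(T3). Each type determines a kind, and the number of elements of each kind, counted up to $n$, is the same in $\A'$ and $\A$. Hence a kind-preserving partial injection in either direction can be extended to all values of an assignment for a block. We show by induction that a block or unary atom holds at $a'\in A'$ iff it belongs to the kind of $a'$. For atoms this is (T2). If $\beta(a')$ holds, we map a support into $\A$ by (T2) and extend the map, so $\beta$ holds at an element of the same kind. Conversely, let $\beta$ be in the kind of $a'$. We transfer an assignment from $\A$, starting either from the witness given by (T3) or from a named free support. The latter omits $a'$ and keeps its table, by (T1) and (T2).
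\end{proof}

Fix such a typing for every model of $\varphi_1$ and of $\varphi_2$, using disjoint sets of \emph{left} and \emph{right} types. Let $q=2^{O(n)}$ be the total number of types. A \emph{pair} consists of a structure with left types and a disjoint structure with right types. We write $D$ for the union of the two domains. A tuple always lies within one of the two sides.

Let $V_1,\dots,V_p\subseteq D$ be disjoint sets with union $V$. The \emph{trace} of a tuple in $V$ consists of its $\sigma$-table and the sequence of indices of the sets containing its elements. The \emph{view} of $a\in V$ is the set of traces of the tuples in $V$ that begin with $a$. A partition of $D$ is \emph{stable} if every class meets both sides and elements of the same class have the same view.

If a pair has a stable partition, then its two sides satisfy the same $\FU$-sentences over $\sigma$. Indeed, by induction every block defines a union of classes: we move the tuple of live values to one with the same trace, and the other values arbitrarily within their classes.

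We next describe finite data from which a stable partition can be built. The \emph{mosaic} of $V_i$ is the set of types occurring in it. The set $V_i$ is \emph{plentiful} if at least $n$ of the sets have its mosaic, and \emph{rare} otherwise. A witness for a need \emph{settles} the need for $i$ if it lies in $V$, begins in some $V_j$ and meets a plentiful $V_k$ with $k\neq j$, where either $j=i$ or $V_j$ is plentiful with the same mosaic as $V_i$.

If $V_i$ has at least $n$ elements of some type, they form a \emph{large cell}. Every other element of $V$ is \emph{single} and forms a cell by itself. The \emph{summary} lists which combinations of a sequence of cells and a table are realized by injective tuples in $V$. Subsets $V_i'\subseteq V_i$ are \emph{faithful} if their union $V'$ contains all single elements and at least $n$ elements of each large cell, and realizes every entry of the summary. The sets $V_i'\subseteq V_i$ form a \emph{frame} if the following hold.
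\begin{enumerate}
\item[(F1)] The sets $V_i'$ are faithful, and all elements of $V_i'$ have the same view with respect to $V_1,\dots,V_p$.
\item[(F2)] All named elements are in $V$, and each $V_i$ meets both sides.
\item[(F3)] For each $a\in V_i'$ and each need of its type, either $a$ has a witness in $V$ or the need is settled for $i$.
\end{enumerate}

\begin{proposition}\label{prop:models}
If some pair of models of $\varphi_1$ and $\varphi_2$ has a frame, then there is no $\sigma$-separator.
\end{proposition}

\begin{proof}
We build a pair of models with a stable partition in two stages.

\emph{First stage: stability.} Let $W_i$ consist of the single elements of $V_i'$ and countably infinitely many copies of each of its other elements. Each element inherits the type and the cell of its \emph{prototype} in $V_i'$. An injective tuple with at most one non-single element gets the table of its prototypes.

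For the other tuples, consider all tasks consisting of an element $e$ and an entry of the summary that begins with the cell of $e$ and has at least two non-single positions. We handle these countably many tasks in turn. Each time, we give the required table to a tuple beginning with $e$, using previously unused copies in all non-single positions other than the first. Thus no set receives two tables. Every remaining tuple gets the table of some injective tuple in $V$ with the same cells, which exists because large cells have at least $n$ elements.

Every new injective tuple realizes an entry of the summary. Conversely, every injective tuple in $V$ beginning with the prototype of $e$ has a counterpart beginning with $e$, with the same cells and table. This is immediate unless $e$ is single and exactly one other position is not. In that case we first move the tuple into $V'$ by faithfulness.

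So the trace of a tuple beginning in $W_i$ is, by faithfulness, the trace of a tuple beginning in $V_i'$. By (F1) it is in the view of every prototype in $V_i'$, and hence of every element of $W_i$. Thus $W_1,\dots,W_p$ is stable. The mosaics are unchanged, (T1) and (T2) hold, and (F3) holds with $W_i$ in place of both $V_i'$ and $V_i$.

\emph{Second stage: witnesses.} Let $Y$ be the union of the rare classes $W_i$. It contains all named elements. A \emph{twist} is the identity on $Y$ or a transposition of two elements of $Y$ with the same class and type. For each plentiful $W_i$ and each twist, take countably infinitely many copies of $W_i$, called \emph{sheets}. Let $W_i^*$ be the union of all sheets of $W_i$, and let $W_i^*=W_i$ for rare classes.

The \emph{chart} of a sheet of $W_i$ is the bijection from the union of $Y$ and the sheet onto $Y\cup W_i$ that acts as the twist on $Y$ and as the projection on the sheet. Tuples in $Y$ keep their tables. A tuple meeting exactly one sheet gets the table of its image under the chart.

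Call a tuple of the first stage \emph{spread} if it meets at least two plentiful classes. A \emph{relabelling} is a map $h$ on the indices that fixes the rare ones and preserves mosaics. An \emph{$h$-image} of a tuple $\bar a$ is a new tuple $\bar e$ with the same types and equalities such that $a_j\in W_i$ implies $e_j\in W^*_{h(i)}$.

The tasks now consist of a spread injective tuple $\bar a$ beginning in some $W_i$, a relabelling $h$, and an element $e\in W^*_{h(i)}$ of the type of $a_1$. For each task in turn we give the table of $\bar a$ to an $h$-image beginning with $e$. In the rare positions we use the elements of $\bar a$, with $a_1$ and $e$ transposed if $e\in Y$. In the plentiful positions other than the first we use distinct unused sheets not containing $e$. The image meets at least two sheets, and no set receives two tables.

Every remaining injective tuple meets at least two sheets. It is an $h$-image of a spread tuple for some $h$: keep its elements in $Y$ and choose the others from pairwise distinct plentiful classes with the right mosaics. We give it the table of that tuple. Conditions (T1) and (T2) clearly still hold.

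We check stability. Let $\bar e$ begin in the class of $e'$. If $\bar e$ lies in $Y$, we use the stability of the first stage. If it meets exactly one sheet, say of $W_k$, we map it by the chart, use the stability of the first stage, and return by the chart of a sheet of $W_k$, which we choose to contain $e'$ if $e'\notin Y$. Otherwise $\bar e$ is an $h$-image of a spread tuple $\bar a$ with the same table. The class of $a_1$ has an element of the type of $e'$, and this element begins a tuple $\bar a'$ with the trace of $\bar a$. Then $\bar a'$ is spread too. The task for its distinct elements, $h$ and $e'$ provides a tuple that begins with $e'$ and has the trace of $\bar e$.

We finally check (T3) for $e\in W_i^*$ and a need of its type. By (F3), the first stage has a witness $\bar a$ that begins with the original of $e$ or settles the need for $i$. If $\bar a$ is spread, a task provides a witness of $e$. Suppose that it is not. If $e\notin Y$, then $\bar a$ is not a settling witness, so it begins with the original of $e$ and lies in $Y\cup W_i$. We pull it back by the chart of the sheet of $e$. If $e\in Y$ and $\bar a$ lies in $Y$, then $a_1=e$. If $e\in Y$ and $\bar a$ meets one plentiful class, we pull it back by the chart of a sheet of that class whose twist sends $e$ to $a_1$.

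By Proposition \ref{prop:types}, the two sides satisfy $\varphi_1$ and $\varphi_2$, respectively. By stability, no $\FU$-sentence over $\sigma$ distinguishes them.
\end{proof}

We now show that a pair of models either has a frame or is distinguished by a sentence of a special form. The \emph{operations} on subsets of $D$ are complement, binary intersection and, for each $\sigma$-table $\gamma$ of $k$-tuples,
\[\langle\gamma\rangle(X_2,\dots,X_k)=\{a_1\mid\text{some }(a_1,\dots,a_k)\in D\times X_2\times\dots\times X_k\text{ has $\sigma$-table }\gamma\}.\]
They are definable in $\FU$, and in $\FO$ if $\sigma$ is binary. A \emph{program} is a sequence of operations, each applied to given sets or to earlier results.

Given a bound $\ell$, we define approximations $U_\alpha^t$ of the types $\alpha$. Put $U_\alpha^0=D$. A set is \emph{$t$-simple} if it is computed from the sets $U_\beta^u$, $u\leq t$, by a program of length at most $\ell$. Let $U_\alpha^{t+1}$ be the complement of the union of all $t$-simple sets that have no element of type $\alpha$. Put
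\[\mu_t(a)=\{\alpha\mid a\in U_\alpha^t\}.\]
The sets $\mu_t(a)$ decrease with $t$ and contain the type of $a$. Moreover,
\begin{enumerate}
\item[($\dagger$)] every $t$-simple set containing $a$ has elements of all types in $\mu_{t+1}(a)$.
\end{enumerate}

\begin{proposition}\label{prop:frame}
There are a doubly exponential $\ell$ and a triply exponential $t^*$, depending only on $n$, such that the following holds for every pair of models. If $\mu_{t^*}(a)$ contains both a left and a right type for every $a\in D$, then the pair has a frame.
\end{proposition}

\begin{proof}
We maintain a finite set $Z$ of \emph{pinned} elements, disjoint sets $V_1,\dots,V_p$ that cover $Z$ and each meet $Z$, and an interval $[u,v]\subseteq[0,t^*]$ with $u<v$. The sets $V_i$ are computed by one program from approximations of level at most $u$. For $z\in Z$, the set $\mu_t(z)$ has a constant value $\mu(z)$ on $[u,v]$. Initially $Z$ is the set of named elements, $p=1$ and $V_1=D$, and $[u,v]$ is a longest suitable interval. We choose $\ell$ and $t^*$ at the end.

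In each round we put $t=\lfloor(u+v)/2\rfloor$. For $z\in Z\cap V_i$, let
\[V'(z)=\{a\in V_i\mid\mu_u(a)=\mu_t(a)=\mu(z)\text{ and $a$ has the same view as }z\}.\]
These sets are $t$-simple and pairwise equal or disjoint, and $z\in V'(z)$. Every element of $V'(z)$ has its type in $\mu(z)$. Since $\mu(z)=\mu_{t+1}(z)$, it follows from ($\dagger$) that the mosaic of $V'(z)$ is exactly $\mu(z)$.

If some $V_i$ contains two different sets $V'(z)$, or if the sets $V'(z)$ are not faithful, we replace the $V_i$ by the sets $V'(z)$ and the interval by $[t,v]$.

Otherwise we call the round \emph{quiet}. We then have sets $V_i'\subseteq V_i$ satisfying (F1). The mosaic of $V_i$ is $\mu(z)\supseteq\mu_{t^*}(z)$ for each pinned $z\in V_i$, so (F2) holds. If (F3) holds, we stop. If not, choose $a\in V_i'$ and a need that violate it, and pin all elements of a witness of $a$. One of them, say $b$, is outside $V$. We add the set $V_{p+1}=D\setminus V$ and pass to a longest subinterval of $[u,t]$ on which the newly pinned elements have constant $\mu$-values. Note that $\mu(a)$ is the mosaic of $V_i$.

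We bound the number of quiet rounds. The value $\mu(z)$ of a pinned element never changes, and pinned elements in different sets stay in different sets. Hence the number of sets with a given mosaic does not decrease from one quiet round to the next. Count these numbers up to $n$, and call their sum the \emph{weight}. It is at most $n2^q$.

Consider two consecutive quiet rounds of the same weight. Between them, the pinned elements of a rare set are not separated and no new rare set appears, so we may identify the rare sets of the two rounds. Let $a\in V_i'$ and $b$ be chosen in the first round. In the second, $b$ lies in a set containing neither $a$ nor any element pinned in earlier rounds, so this set is plentiful. The element $a$ lies in a set with the mosaic of $V_i$. If $V_i$ is rare, this is the set identified with $V_i$, since $a$ is separated from the pinned elements of the others. So the chosen need is now settled, for the rare set $V_i$ or for all sets with its plentiful mosaic. As the witness is pinned, the need stays settled while the weight is unchanged.

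There are at most $n2^q$ rare sets and plentiful mosaics, and at most $qn$ needs. Thus there are at most $(n2^q+1)(n^2q2^q+1)$ quiet rounds, and $p\leq|Z|$ is at most doubly exponential.

Every round but the last increases $p$ or passes to subsets that are not faithful. In the latter case, either the number of elements of some type in some $V_i$, counted up to $n$, decreases, or these numbers are unchanged and the summary loses an entry. For fixed $p$, the former happens at most $pqn$ times, and a summary has doubly exponentially many entries. So the number of rounds has a doubly exponential bound $r$, which does not depend on $\ell$ or $t^*$.

Each round extends the program by doubly exponentially many operations, so a doubly exponential $\ell$ suffices for $r$ rounds. Each $\mu_t(a)$ changes at most $q$ times. The initial interval therefore has at least $t^*/(q^2+1)$ points, and each round divides their number by at most $2(nq+1)$. Hence $t^*=2(q^2+1)(2nq+2)^r$ keeps $u<v$ throughout.
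\end{proof}

It remains to combine the sentences that distinguish individual pairs. We use the passage from protocols to formulae of Karchmer and Wigderson \cite{KW}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The \emph{record} of a pair of models $(\A,\B)$ is the following sequence of bits. For $t=0,\dots,t^*-1$ in turn, for each program defining a $t$-simple set and each type $\alpha$, it says whether the set has an element of type $\alpha$. There are triply exponentially many programs, so the record has triply exponential length.

The bits for the levels below $t$ determine formulae $\theta_\alpha^t(x)$ over $\sigma$ that define the sets $U_\alpha^t$. From one level to the next, the size of these formulae grows by a triply exponential factor and their depth by at most $\ell$. So the formulae $\theta_\alpha^{t^*}$ have fourfold exponential size and triply exponential depth. Consider the sentences
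\[\exists x\,\neg\bigvee_{\alpha\text{ right}}\theta_\alpha^{t^*}(x)\qquad\text{and}\qquad\forall x\bigvee_{\alpha\text{ left}}\theta_\alpha^{t^*}(x).\]
The first is false in $\B$ and the second is true in $\A$. As a separator exists, Propositions \ref{prop:models} and \ref{prop:frame} show that the first is true in $\A$ or the second is false in $\B$. Append to the record the truth value of the first sentence in $\A$. A complete record $w$ now determines a sentence $\delta_w$ that is true on the left and false on the right of every pair with this record.

Given the preceding bits, each bit depends only on $\A$ or only on $\B$. Hence the pairs whose record begins with $w$ form a product of a class of left models and a class of right models. We define $\delta_w$ for prefixes $w$ of records by backward induction. If only one next bit $e$ occurs, let $\delta_w=\delta_{we}$. Otherwise let $\delta_w=\delta_{w0}\vee\delta_{w1}$ if the next bit depends on $\A$, and $\delta_w=\delta_{w0}\wedge\delta_{w1}$ if it depends on $\B$. Then $\delta_w$ is true in the left class and false in the right class of its product. For the empty prefix we obtain a separator. It is a Boolean combination of fourfold exponentially many sentences of the above form, which gives the required bounds.
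\end{proof}

\section{Description logics and interpolation}

The standard translation of a $\DL$-concept into $\FU$ has one block for each existential restriction. By Proposition \ref{prop:definable} and the equi-expressivity of the two logics \cite{survey}, both $\varphi_n^u$ and $\varphi_n^c$ can be expressed in $\DL$. By Theorem \ref{thm:lower}, this takes at least $\exp_4(n-1)$ existential restrictions, nested at least $\exp_3(n-1)$ deep. The depth bound shows that even acyclic concept definitions, which allow subconcepts to be shared, leave a triply exponential gap.

Recall that a \emph{Craig interpolant} for $\FO$-sentences $\alpha,\beta$ is an $\FO$-sentence $\delta$ over their common vocabulary such that $\alpha\models\delta$ and $\delta\models\beta$.

\begin{theorem}\label{thm:craig}
If $\FO$-sentences of total size $n$ over a binary vocabulary have a Craig interpolant, then they have one of size $\exp_4(n^{O(1)})$ and depth $\exp_3(n^{O(1)})$. For each $n\geq2$ there are such sentences of size $O(n)$ that have an interpolant, but only of size at least $\exp_4(n-1)$ and depth at least $\exp_3(n-1)$.
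\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} applied to $\alpha$ and $\neg\beta$.

For the lower bound, take two new unary symbols for each $C_i$, and regard them as giving one of four labels to each element of $C_i$. Let $\iota$ state that distinct elements of any $C_i$ have distinct labels. Obtain $\varphi^*$ from $\varphi_n^c$ by letting each counting quantifier, which ranges over some $C_i$, ask for two elements with different labels. These are $\FO$-sentences of size $O(n)$, and $\iota$ implies $\varphi^*\leftrightarrow\varphi_n^c$.

Let $\alpha$ be $\iota\wedge\varphi^*$. Using a disjoint copy of the label symbols, let $\beta$ state that no $C_i$ has all four labels and that $\iota\rightarrow\varphi^*$. A structure satisfies $\varphi_n^c$ iff some labelling satisfies $\alpha$. It also satisfies $\varphi_n^c$ iff every labelling satisfies $\beta$, because the latter condition forces $|C_i|\leq3$ and hence the existence of a labelling with $\iota$. So the interpolants are exactly the $\FO$-equivalents of $\varphi_n^c$ over its vocabulary, and Theorem \ref{thm:lower} applies.
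\end{proof}

Two questions are not settled here. Theorem \ref{thm:upper} does not cover translations from $\FOC$, for which we have only the lower bound. Also, the sentences $\varphi_n^u$ use a ternary symbol, and we do not know the exact cost of translating $\U$ into $\FO$ over binary vocabularies.

\end{document}
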